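# The Value of Foresight in Online Learning with Sample Path Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a decision maker facing sample path constraints gains by knowing Nature's mixed actions in advance. With a single constraint she gains nothing, as an argument of Mannor, Tsitsiklis and Yu shows. With two constraints she can gain, and we determine how far ahead she has to see. Seeing $o(t)$ stages beyond the current stage $t$ never makes a new target attainable. Seeing up to stage $Lt$ can do so for every $L>1$. It also brings her within $O(1/\log L)$ of any target that is attainable with knowledge of the whole future. Our main result is that this bound is tight, for one fixed game with two constraints and one fixed piecewise linear target. As a consequence, there is a finite constrained game in which no-regret learning is possible if and only if the lookahead grows faster than linearly.

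## 1. Introduction

A decision maker (player P1) repeatedly plays a finite game against Nature (player P2). She collects a reward and a vector of penalties, and must keep her average penalties below given thresholds. Mannor, Tsitsiklis and Yu (2009) measured her performance against *targets*, which are functions of the empirical distribution of P2's actions. They showed that the reward-in-hindsight $r^*$ need not be attainable, while its closed convex hull $r^c$ always is. For a single constraint, they proved that no continuous attainable target exceeds $r^c$ anywhere.

The proof of the last result has an unusual feature: P2 hides nothing. It sorts a list of mixed actions by shadow price, and it defeats P1 even if she is given the list beforehand. With one constraint, then, a learner attains every continuous target that a prophet attains. We ask whether this survives a second constraint and, if it does not, how much of the future a learner needs to see.

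Suppose that at stage $t$, P1 knows P2's mixed actions up to stage $h(t)$. The answer is governed by the ratio $h(t)/t$.

1. If $h(t)/t\to1$, lookahead is worthless in every game. Any fixed ratio greater than one is useful in some game with two constraints.
2. If $h(t)/t\ge L$, P1 comes within $O(1/\log L)$ of every target that a prophet attains. If $h(t)/t\to\infty$, she attains all of them.
3. The order $1/\log L$ cannot be improved, even with two strictly feasible constraints. With more constraints, the same lower bound holds for the target $r^*$ itself.

Thus matching a prophet within $\eta$ takes no lookahead with one constraint, and can take a lookahead of $e^{\Theta(1/\eta)}t$ with two.

Most of the work lies in the third statement. We need a decision made in a vanishing fraction of the play to affect the final average reward by a constant. The target, however, sees only frequencies, and the prophet must meet it in whatever order P2's actions arrive. We construct a game in which one order preserves the effect of an early decision, and every harmful departure from that order offers the prophet a compensating profit.

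Section 2 defines the model and reviews related work. Section 3 gives a small example in which lookahead helps. Section 4 proves the two general attainability results, and Section 5 proves the lower bound. Section 6 lists some open questions.

## 2. Problem definition

P1 and P2 have finite action sets $A$ and $B$. A pair $(a,b)$ yields an expected reward $R(a,b)\in\mathbb R$ and an expected penalty $C(a,b)\in\mathbb R^d$. Both are extended bilinearly to mixed actions. As in Mannor et al. (2009), the realized payoffs for each pair may be IID with finite variance. We write $\hat r_t$, $\hat c_t$ and $\hat q_t$ for the average reward, the average penalty and the empirical distribution of P2's actions. We normalize the thresholds to zero and read vector inequalities componentwise.

We assume that every $q\in\Delta(B)$ admits some $p\in\Delta(A)$ with $C(p,q)\le0$. The game is *strictly feasible* if $0$ can be replaced here by $-\rho$, for some fixed $\rho>0$. The reward-in-hindsight is
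$$r^*(q)=\max\{R(p,q):p\in\Delta(A),\ C(p,q)\le0\}.$$
We let $m(p,q)=(R(p,q),C(p,q),q)$, and denote by $M$ the Euclidean diameter of the range of $m$.

### 2.1 Lookahead

A *target* is a continuous function $r:\Delta(B)\to\mathbb R$. It is *attainable within $\eta$* if P1 has a strategy that guarantees, against every strategy of P2,
$$\liminf_{t\to\infty}\big(\hat r_t-r(\hat q_t)\big)\ge-\eta,\qquad \limsup_{t\to\infty}\hat c_t\le\eta,\qquad\text{a.s.}\tag{2.1}$$
We omit "within $\eta$" when $\eta=0$. This gives the definition of Mannor et al. (2009).

A *schedule* is a sequence $q_1,q_2,\ldots$ in $\Delta(B)$. When P2 follows it, the action $b_t$ is drawn from $q_t$, independently of the past and of $a_t$. We write $\bar q_t=\frac1t\sum_{s\le t}q_s$.

**Definition 1** *A* lookahead *is a nondecreasing function $h:\mathbb N\to\mathbb N\cup\{\infty\}$ with $h(t)\ge t$. A target is* $h$-attainable within $\eta$ *if P1 can guarantee (2.1) against every schedule when she is told $q_1,\ldots,q_{h(t)}$ before stage $t$. When $h\equiv\infty$, we call P1 a* prophet.

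Revealing mixed actions is the form of foresight used in Theorem 8 of Mannor et al. (2009). Revealing their realizations would change the stage game even without constraints, as matching pennies shows. The lower bound in Section 5 uses only pure schedules, so it holds under either convention.

### 2.2 Rules and plans

A *rule* with lookahead $h$ specifies $p_t\in\Delta(A)$ as a deterministic function of $q_1,\ldots,q_{h(t)}$.

**Lemma 2** *A target $r$ is $h$-attainable within $\eta$ if and only if some rule with lookahead $h$ satisfies, for every schedule,*
$$\liminf_{t\to\infty}\Big(\frac1t\sum_{s\le t}R(p_s,q_s)-r(\bar q_t)\Big)\ge-\eta,\qquad \limsup_{t\to\infty}\frac1t\sum_{s\le t}C(p_s,q_s)\le\eta.\tag{2.2}$$

**Proof** Given a rule, P1 samples $a_t$ from $p_t$. The strong law for martingales and the uniform continuity of $r$ give (2.1).

Conversely, given a strategy, let $p_t$ be the law of $a_t$ under the schedule. It depends only on $q_1,\ldots,q_{h(t)}$. By the strong law, (2.1) remains true when the realized payoffs are replaced by $R(a_s,b_s)$ and $C(a_s,b_s)$, and $\hat q_t$ by $\bar q_t$. All terms are then bounded, and $a_s$ is independent of $b_s$, so Fatou's lemma gives (2.2). ■

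A *plan* for a finite schedule $q_1,\ldots,q_n$ is a sequence $p_1,\ldots,p_n$ such that
$$\sum_{s\le t}R(p_s,q_s)\ge t\,r(\bar q_t),\qquad\sum_{s\le t}C(p_s,q_s)\le0,\qquad t=1,\ldots,n.\tag{2.3}$$
The plans for a given schedule form a convex set.

**Lemma 3** *If a prophet attains $r$, then every finite schedule has a plan.*

**Proof** Form an infinite schedule whose $i$th block repeats $q_1$ for $N_i$ stages, then $q_2$ for $N_i$ stages, and so on up to $q_n$. Choose $N_i$ so that the earlier blocks have total length $o(N_i)$. Average the prophet's rule over each of the $n$ parts of block $i$. By (2.2), any limit point of these averages as $i\to\infty$ satisfies (2.3). ■

### 2.3 A single constraint

The following statement is implicit in the proof of Theorem 8 of Mannor et al. (2009).

**Proposition 4** *If $d=1$, every target that a prophet attains is attainable.*

**Proof** Take any $q_1,\ldots,q_n$. Linear programming duality gives $\lambda_s\ge0$ such that $R(p,q_s)\le r^*(q_s)+\lambda_sC(p,q_s)$ for all $p$. Order the list so that $\lambda_s$ is nonincreasing, and take a plan for it. Summation by parts gives $\sum_s\lambda_sC(p_s,q_s)\le0$, and hence $r(\bar q_n)\le\frac1n\sum_sr^*(q_s)$. By continuity, $r\le r^c$. The function $r^c$ is attainable (Mannor et al., 2009, Theorem 5). ■

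### 2.4 Related works

Much of the later work on adversarial constraints replaces $r^*$ by a weaker benchmark. Examples are comparators that are feasible on windows (Liakopoulos et al., 2019), a fraction of the optimum (Castiglioni et al., 2022), and comparators that spend nearly evenly (Braverman et al., 2025). Mannor et al. (2014) study general target functions in multi-objective problems, without lookahead. Besides Proposition 4, the closest result we know is Lemma 1 of Anderson et al. (2022). It gives an example where knowing the current stage's reward and constraint does not make the hindsight benchmark attainable. We know of no earlier comparison of the targets attainable with different amounts of lookahead.

The analogous question has been studied for infinite games with $\omega$-regular winning conditions. There, a constant number of extra stages suffices whenever some finite lookahead function does (Holtmann et al., 2012). Balkanski et al. (2026) study full foresight in consistent submodular maximization, where a solution must also be good at all times.

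Our proofs borrow several ideas. Theorem 6 combines response-based approachability (Bernstein and Shimkin, 2015) with the usual analysis of delayed gradients (e.g., Quanrud and Khashabi, 2015). Theorem 7 averages finite-horizon plans, as Lin et al. (2012) do, but on a geometric time scale. Section 5 uses an error bound of the kind introduced by Hoffman (1952), and price vectors like those used for markets with transaction costs (Kabanov, 1999).

## 3. Lookahead Helps with Two Constraints

Proposition 4 fails as soon as P1 has a choice of which constraint to save for.

**Proposition 5** *There is a strictly feasible game with two constraints in which, for every $L>1$, some target is attainable with lookahead $h(t)=\lceil Lt\rceil$ but is not attainable.*

**Proof** Let $B=\{0,1,2\}$. P1 chooses $(x,\theta)\in[-1,1]^2$, the corners being her pure actions. Two accounts receive the incomes
$$(u_1,u_2)=\begin{cases}\big(\frac{1+\theta}2,\frac{1-\theta}2\big),&b=0,\\(0,1),&b=1,\\(1,0),&b=2.\end{cases}$$
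The reward is $x$ and the penalty is $(x-u_1,x-u_2)$. Let $q^1=(\frac12,\frac12,0)$ and $q^2=(\frac12,0,\frac12)$.

Without lookahead, P2 can play $0$ until the past is negligible, and then play $j$ for equally long, where $j$ is the poorer account. At the end, $\hat q_t$ is close to $q^j$, and account $j$ has received at most $(\frac14+o(1))t$. P2 can repeat this forever. Hence no attainable target exceeds $\frac14$ at both $q^1$ and $q^2$.

With lookahead, we may assume that $L\le5/4$. Let P1 use
$$\theta_t=\bar q_{h(t)}(1)-\bar q_{h(t)}(2).$$
She chooses $x_t\in[0,1]$ so that her cumulative expected reward equals the smaller of the two cumulative expected incomes. The constraints then hold, and the reward is nonnegative.

Suppose that $\|\bar q_n-q^1\|_1\le\delta$. Below, $o(1)$ refers to $\delta\to0$ and $n\to\infty$, uniformly over schedules. Consider a stage $t\in[\sqrt\delta\,n,n]$.

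- If $h(t)\le n$, then up to stage $h(t)$ action $0$ has mass at most $n/2+\delta n$, and action $2$ has mass at most $\delta n$. So $\theta_t\ge\max\{0,1-n/(2Lt)\}-o(1)$.
- If $h(t)>n$, then action $1$ has mass at least $n/2-\delta n$, and action $2$ has mass at most $n/4+\delta n+1$. So $\theta_t\ge\frac15-o(1)$.

Put $\kappa=1-L^{-1/2}<\frac15$. Then $\theta_t\ge\kappa-o(1)$ for $t\ge n/(2\sqrt L)$, and action $0$ has mass at least $(\kappa/2-o(1))n$ on these stages. The first account therefore receives at least $(1+\kappa^2-o(1))n/4$. The second receives at least $(1/2-o(1))n$.

The same argument applies near $q^2$. So P1 attains any target that is at most $\frac14+\frac{\kappa^2}8$ and vanishes outside sufficiently small neighborhoods of $q^1$ and $q^2$. Such a target can exceed $\frac14$ at both points. ■

## 4. Attainability with Short and Long Lookahead

### 4.1 Short lookahead

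We first show that the linear lookahead in Proposition 5 cannot be shortened.

**Theorem 6** *If $h(t)=t+o(t)$, every $h$-attainable target is attainable. More generally, let $\gamma=\limsup_t(h(t)-t)/t<\infty$. An $h$-attainable target with modulus of continuity $\omega$ is attainable within $M\sqrt\gamma+\omega(M\sqrt\gamma)$.*

**Proof** Take a rule as in Lemma 2. While playing mixed actions $p_1,p_2,\ldots$ in the real game, P1 builds a fictitious schedule $q_1^*,q_2^*,\ldots$ and feeds it to the rule. The rule's response $p_s^*$ becomes known after stage $h(s)$. Let
$$\xi_s=m(p_s^*,q_s^*)-m(p_s,b_s),\qquad Z_t=\sum_{s:\,h(s)<t}\xi_s.$$
The vector $Z_t$ is known before stage $t$. P1 takes $(p_t,q_t^*)$ to be a saddle point of the matrix game $\langle Z_t,m(p,q)\rangle$, in which $p$ maximizes. Whatever $p_t^*$ and $b_t$ turn out to be,
$$\langle Z_t,m(p_t^*,q_t^*)\rangle\le\langle Z_t,m(p_t,q_t^*)\rangle\le\langle Z_t,m(p_t,b_t)\rangle.$$
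Thus $\langle Z_t,\xi_t\rangle\le0$.

Expand $\|\sum_{t\le n}\xi_t\|^2$. The terms $\langle\xi_s,\xi_t\rangle$ with $h(s)<t$ have a nonpositive sum, and each remaining term is at most $M^2$. Therefore
$$\Big\|\sum_{t\le n}\xi_t\Big\|^2\le M^2\Big(n+2\sum_{s\le n}(h(s)-s)\Big)\le M^2(\gamma+o(1))n^2.$$
The guarantee (2.2) holds for every schedule, including the fictitious one. The average of $m(p_t,b_t)$ is asymptotically within $M\sqrt\gamma$ of the fictitious average. The strong law for martingales completes the proof. ■

### 4.2 Long lookahead

Plans for different horizons may disagree from the first stage on, so P1 cannot simply switch from one to the next. She can, however, shift weight between them slowly.

**Theorem 7** *Suppose that a prophet attains $r$.*

*(i) If $h(t)\ge Lt$ for all $t$, with $L\ge2$, then $r$ is $h$-attainable within $\eta=2M/\lfloor\log_2L\rfloor$. If the game is strictly feasible with margin $\rho$, then $r-(1+M/\rho)\eta$ is $h$-attainable.*

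*(ii) If $h(t)/t\to\infty$, then $r$ is $h$-attainable.*

**Proof** Using Lemma 3, fix a plan for every finite schedule. Let $\pi^k$ be the plan for the first $2^k$ stages. Let block $j$ consist of the stages $t$ with $\lceil\log_2t\rceil=j$, and put $n=\lfloor\log_2L\rfloor$. In block $j$, P1 plays
$$p_t=\frac1n\sum_{k=j}^{j+n-1}\pi_t^k.$$
This requires the schedule only up to stage $2^{j+n-1}<Lt$.

Fix $t$ in block $j$. By convexity, $\bar\pi=\frac1n\sum_{k=j}^{j+n-1}\pi^k$ is a plan for the first $t$ stages. At a stage $s$ in block $j-i$, the weights defining $p_s$ and $\bar\pi_s$ differ by at most $i/n$ in total variation. The cumulative payoffs of $p$ and $\bar\pi$ at time $t$ therefore differ by at most
$$\frac Mn\sum_{s\le t}\big(j-\lceil\log_2s\rceil\big)=\frac Mn\sum_{i=0}^{j-1}2^i\le\frac{2Mt}n.$$
This proves the first claim. For the second, P1 mixes $p_t$ with a strictly feasible response to $q_t$, giving the latter weight $\eta/(\eta+\rho)$.

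For (ii), replace $n$ by $n_j$ in block $j$. Choose $n_j\to\infty$ with $n_{j+1}-n_j\in\{0,1\}$, slowly enough that $h(t)\ge2^{n_j}t$ throughout block $j$ for all large $j$. Play arbitrarily in the finitely many other blocks. For fixed $i$, the total variation distance between the weights of blocks $j-i$ and $j$ tends to zero. The stages before block $j-i$ form at most a fraction $2^{-i}$ of the first $t$ stages. The error is therefore $o(t)$. ■

## 5. Tightness of the Logarithmic Bound

The stages before $t/L$ make up only a fraction $1/L$ of the first $t$, which might suggest an error of order $1/L$ in Theorem 7. We now show that the logarithm is the right order.

**Theorem 8** *There are a strictly feasible game with two constraints and eight actions for P2, and a piecewise linear target $r$, with the following properties.*

*(i) A prophet attains $r$.*

*(ii) If $L\ge1$, $h(t)\le Lt$ for infinitely many $t$, and $r$ is $h$-attainable within $\eta$, then*
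$$\eta\ge\frac1{4\log_2(16L)}.$$

### 5.1 The game and the target

We record a payoff as a *move* $x=(x_0,x_1,x_2)=(R,-C_1,-C_2)$. We call the cumulative values of $x_1$ and $x_2$ the two *stocks*. The constraints ask that the stocks be nonnegative, up to $o(t)$.

Let $B=\{1,2,3,4,o,e,+,-\}$. For each $b$ we specify a polytope $P_b\subset\mathbb R^3$ of moves. A pure action of P1 selects a vertex of every $P_b$, so a mixed action can select any point of every $P_b$.

For each sign $\sigma=\pm1$, define the *base moves*
$$\begin{aligned}
v_1^\sigma&=(0,-2,0)+\sigma(12,-1,-4),&v_2^\sigma&=(0,32,0)+\sigma(-12,16,4),\\
v_3^\sigma&=(0,0,-2)+\sigma(-12,4,1),&v_4^\sigma&=(0,0,32)+\sigma(12,-4,-16),\\
v_e^\sigma&=(0,30,120)+\sigma(0,15,-60),&v_o^\sigma&=0,
\end{aligned}$$
together with
$$v_+^+=(420,-180,-15),\qquad v_-^-=(420,-60,-45),\qquad v_+^-=v_-^+=0.$$
Let $B^*=\{3,o,+,-\}$. P1 may also exchange reward for stock through the following *trades*.

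| P2's action | Trades | Meaning |
|---|---|---|
| any | $(-8,1,0)$, $(-8,0,1)$ | buy either stock at price 8 |
| $1$ | $(-2,0,1)$, $(4,-1,0)$ | buy stock 2 at 2, sell stock 1 at 4 |
| in $B^*$ | $(-2,1,0)$, $(4,0,-1)$ | buy stock 1 at 2, sell stock 2 at 4 |

A move in $P_b$ is a point of the segment $[v_b^+,v_b^-]$ plus a combination of the trades available at $b$, with coefficients in $[0,K]$. The constant $K>180$ is fixed below. Buying both stocks at rate $K$ shows that the game is strictly feasible.

For a vector of counts $Q\in\mathbb R_+^B$, put
$$\alpha=Q_1+Q_e,\qquad\alpha'=Q_2+Q_e,\qquad\beta=Q_3+4Q_e,\qquad\beta'=Q_4+4Q_e.$$
Call $Q$ a *checkpoint* if $Q_1=Q_2$, $Q_3=Q_4$, $Q_o=Q_e$, and one of the following holds:

- $Q_+=Q_-=0$, and either $\alpha=4\beta$ or $\beta=4\alpha$;
- for some sign $\sigma$, we have $\alpha=4\beta$, $Q_\sigma=\beta$ and $Q_{-\sigma}=0$.

Checkpoints of the second kind are *terminal*, and those with sign $\sigma$ form a cone $\mathcal Z_\sigma$. Every checkpoint satisfies $\beta/4\le\alpha\le4\beta$. Let $D(Q)$ be the $\ell_1$ distance from $Q$ to the set of checkpoints. The target is the restriction to $\Delta(B)$ of the positively homogeneous function
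$$r(Q)=420(Q_++Q_-)-\Lambda D(Q),\tag{5.4}$$
where $\Lambda$ is also fixed below.

The idea is as follows. Action $e$ lets P1 choose which stock to favor. Actions 1 and 2 let her multiply stock 1 by sixteen, and actions 3 and 4 do the same for stock 2. When P2 alternates between these pairs, going from checkpoint to checkpoint, the elapsed time is also multiplied by about sixteen per cycle. The initial choice thus keeps its relative size until action $+$ or $-$ tests it. P1 would like to buy stock on credit during one pair and sell it during the next, but the checkpoints prevent this. If P2 avoids the checkpoints, the term $-\Lambda D$ allows it.

### 5.2 The prophet's strategy

Using the base moves of sign $\sigma$ throughout yields $V^\sigma(Q)=\sum_bQ_bv_b^\sigma$, whose coordinates are
$$\begin{aligned}
V_0^\sigma&=12\sigma(Q_1-Q_2-Q_3+Q_4)+420Q_\sigma,\\
V_1^\sigma&=(2+\sigma)(16\alpha'-\alpha-60Q_\sigma)+4\sigma(\beta-\beta'),\\
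V_2^\sigma&=(2-\sigma)(16\beta'-\beta-15Q_\sigma)-4\sigma(\alpha-\alpha').
\end{aligned}\tag{5.5}$$
Define the *shortfall*
$$g(Q)=\max\{0,\,-V_1^+(Q),\,-V_1^-(Q),\,-V_2^+(Q),\,-V_2^-(Q)\}.$$
The next lemma says that P2 cannot create a shortfall between two checkpoints without playing both action 1 and actions in $B^*$.

**Lemma 9** *There is a constant $H>0$ such that, whenever $0\le U\le Q\le W$ and $Y=W-U$,*
$$g(Q)\le H\Big(D(U)+D(W)+\min\Big\{Y_1,\sum_{b\in B^*}Y_b\Big\}\Big).\tag{5.6}$$

**Proof** Both $g(Q)$ and the expression in parentheses are nonnegative, continuous, positively homogeneous and piecewise linear in $(U,Q,W)$. Subdivide the domain into finitely many polyhedral cones on which both are linear, and compare them on the generators. This shows that it suffices to prove $g(Q)=0$ whenever the expression in parentheses vanishes.

By (5.5), $g(Q)=0$ in each of the following cases:

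(a) $Q_+=Q_-=0$, $\beta=\beta'$, and $\alpha,\alpha'\in[\beta/4,4\beta]$;

(b) $Q_+=Q_-=0$, $\alpha=\alpha'$, and $\beta,\beta'\in[\alpha/4,4\alpha]$;

(c) $\alpha=\alpha'=4\beta=4\beta'$, and $Q_+,Q_-\le\beta$.

In (a), for instance, $16\alpha'\ge\alpha$ and $4|\alpha-\alpha'|\le15\beta$. Moreover, increasing $Q_o$ or $Q_e$ preserves the property $g(Q)=0$, since $v_o^\sigma,v_e^\sigma\ge0$.

Now let $U$ and $W$ be checkpoints, so that $Y_1=Y_2$, $Y_3=Y_4$ and $Y_o=Y_e$.

Suppose first that $Y$ vanishes on $B^*$. Then only coordinates 1 and 2 change between $U$ and $W$. If $U_+=U_-=0$, then $Q$ satisfies (a). Otherwise $U$ and $W$ are terminal with the same $\beta$, so $U=W$ and $Q$ satisfies (c).

Suppose next that $Y_1=0$. Then
$$\alpha(W)=\alpha(U)+Y_e,\qquad\beta(W)=\beta(U)+Y_3+4Y_e.$$
If $W$ is terminal, then $\alpha(W)=4\beta(W)$ and $\alpha(U)\le4\beta(U)$ force $Y_3=Y_e=0$. Hence $Q$ satisfies (c). Otherwise $Q_+=Q_-=0$, and $\beta(W)\le4\alpha(W)$ gives $\beta(U)+Y_3\le4\alpha(U)$. Lowering $Q_o$ and $Q_e$ to $U_o$ and $U_e$ then gives a point that satisfies (b), so again $g(Q)=0$. ■

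The constant $H$ does not depend on $K$ or $\Lambda$. We set $K=181+64H$.

**Proof of Theorem 8(i)** Fix a schedule. We work in continuous time, dividing stage $t$ into intervals of lengths $q_t(b)$ during which P2 plays $b$. Let $Q(t)$ be the resulting path of counts, so that $\|Q(t)\|_1=t$, and write $D(t)=D(Q(t))$. Averaging P1's moves over each interval gives a mixed action with the same expected payoff in stage $t$. By Lemma 2, it suffices to choose moves that keep both stocks nonnegative and keep the cumulative reward at least $r(Q(t))-16$ for $t\ge1$.

Her move will be the sum of three parts. All implied constants below are independent of the schedule and of $\Lambda$.

*Base moves.* Let $N_\sigma$ be the set of nonzero $Q$ within $\ell_1$ distance $\|Q\|_1/40$ of $\mathcal Z_\sigma$. On $\mathcal Z_\sigma$ we have $\|Q\|_1\le11Q_\sigma$. It follows that
$$Q\in N_\sigma\ \Longrightarrow\ Q_\sigma\ge\|Q\|_1/20\ \text{ and }\ Q_{-\sigma}\le\|Q\|_1/40.\tag{5.7}$$
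Checkpoints outside $\mathcal Z_\sigma$ have $Q_\sigma=0$, and no checkpoint has both $Q_+$ and $Q_-$ positive. Hence
$$D(Q)\ge Q_\sigma/40\ \text{ for }Q\notin N_\sigma,\qquad D(Q)\ge\min\{Q_+,Q_-\}\ \text{ for all }Q.\tag{5.8}$$

Let $\sigma(t)$ be the sign of the first of $N_+$ and $N_-$ that the path visits at or after time $\max\{t,1\}$. If there is no such visit, keep the previous sign, or use $+$ if there is none. P1 uses the base move of sign $\sigma(t)$.

By (5.7), the time at least doubles between a visit to $N_\sigma$ and a later visit to $N_{-\sigma}$. So successive times at which the sign changes at least double. Let $S(t)$ be the last such time before $t$, or zero if there is none. The base moves then add up to
$$V^{\sigma(t)}(Q(t))+O(S(t)).$$

We claim that $S(t)\le800D(t)$. Let $s=S(t)>0$, with $Q(s)\in N_\sigma$. If the path has visited $N_{-\sigma}$ during $(s,t]$, then both $Q_+(t)$ and $Q_-(t)$ are at least $s/20$. If it has not, then $Q(t)\notin N_\sigma$ and $Q_\sigma(t)\ge s/20$. In either case the claim follows from (5.8).

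For $t\ge1$ we also have $Q(t)\notin N_{-\sigma(t)}$, so $Q_{-\sigma(t)}(t)\le40D(t)$. Finally, $|Q_1-Q_2|+|Q_3-Q_4|\le D(Q)$. By (5.5), the reward from the base moves is at least
$$420\big(Q_+(t)+Q_-(t)\big)-O(D(t)).\tag{5.9}$$

*Purchases.* P1 buys each stock at price 8, keeping her total purchases equal to the largest deficit that the base moves have produced in that stock so far. No base move consumes a stock faster than rate 180, so this is allowed. It keeps both stocks nonnegative. Let $G(t)=\max_{s\le t}g(Q(s))$. The cost by time $t$ is at most
$$16G(t)+O(S(t))\le16G(t)+O(D(t)).\tag{5.10}$$

*Round trips.* It remains to recover the amount $16G(t)$. For each $\delta\in\{1,2,4,\ldots\}$ that $G$ reaches, let $s_\delta$ be the first time at which $g(Q(s_\delta))=\delta$. Taking $U=Q=W$ in (5.6) gives $D(s_\delta)\ge\delta/(2H)$. Let $I_\delta$ be the maximal interval around $s_\delta$ on which $D(t)>\delta/(4H)$.

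If $I_\delta$ is unbounded, P1 does nothing for this $\delta$. Otherwise $D=\delta/(4H)$ at both ends of $I_\delta$. By (5.6), P2 then spends time at least $\delta/(2H)$ in $I_\delta$ on action 1, and at least that much on $B^*$. Reserve subsets $J_\delta$ and $J_\delta^*$ of these two sets of times, each of measure $\delta/(4H)$. Smaller values of $\delta$ have reserved less than $\delta/(4H)$ of each kind, so all reserved sets can be chosen disjoint.

Let
$$z(t)=|J_\delta\cap[0,t]|-|J_\delta^*\cap[0,t]|.$$
P1 holds an extra $Kz(t)$ units of stock 2 when $z(t)\ge0$, and an extra $-Kz(t)$ units of stock 1 when $z(t)<0$. To do so, she buys stock 2 or sells stock 1 during $J_\delta$, and buys stock 1 or sells stock 2 during $J^*_\delta$. These are exactly the trades available at prices 2 and 4. In total she buys $K\delta/(4H)$ units and sells all of them. The cumulative reward from this round trip is never below $-K\delta/(2H)$, and after $I_\delta$ it equals $K\delta/(2H)\ge32\delta$.

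Fix $t\ge1$. A round trip can be in progress only if $t\in I_\delta$, which requires $\delta<4HD(t)$. Summing over these $\delta$, the round trips in progress cost at most $4KD(t)$.

If $G(t)\ge1$, let $\delta$ be the largest power of two not exceeding $G(t)$. If $t\in I_\delta$, then $G(t)<8HD(t)$. Otherwise the round trip for $\delta$ is complete, and has earned at least $32\delta\ge16G(t)$. In all cases, including $G(t)<1$, the round trips contribute at least
$$16G(t)-16-O(D(t)).\tag{5.11}$$

Combining (5.9)–(5.11), the cumulative reward is at least $420(Q_+(t)+Q_-(t))-O(D(t))-16$. We take $\Lambda$ in (5.4) to be the implied constant. ■

### 5.3 The lower bound

We value P1's holdings with the following price vectors.

| | $w_1^\sigma$ | $w_2^\sigma$ | $w_3^\sigma$ | $w_4^\sigma$ |
|---|---|---|---|---|
| $\sigma=+$ | $(1,8,1)$ | $(1,\frac12,1)$ | $(1,2,4)$ | $(1,2,\frac14)$ |
| $\sigma=-$ | $(1,4,2)$ | $(1,\frac14,2)$ | $(1,1,8)$ | $(1,1,\frac12)$ |

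For $b\in\{1,2,3,4\}$, the vector $w_b^\sigma$ is orthogonal to $v_b^+-v_b^-$ and is nonpositive on every trade available at $b$. Passing from $w_1^\sigma$ to $w_2^\sigma$ divides the price of stock 1 by sixteen. Passing from $w_3^\sigma$ to $w_4^\sigma$ does the same for stock 2. Writing $w_5^\sigma=w_1^\sigma$, we obtain for $b\in\{1,3\}$
$$\max_{x\in P_b}w_b^\sigma\cdot x+\max_{x\in P_{b+1}}w_{b+1}^\sigma\cdot x=0,\qquad w_{b+2}^\sigma=4w_{b+1}^\sigma-(3,0,0).\tag{5.12}$$
Also, $w_3^\sigma$ is nonpositive on $P_\sigma$.

**Proof of Theorem 8(ii)** Let $n$ be the least odd positive integer with $4^n>L$. Consider the following path of P2.

1. Play $o$ for one unit of time, and then $e$ for one unit.
2. Play rounds $k=1,\ldots,n$. An odd round consists of action 1 followed by action 2. An even round consists of action 3 followed by action 4. Each of the two actions lasts $15\cdot4^{k-1}$ units.
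3. Play a sign $\sigma$ for $4^n$ units.

Round $k$ ends at time $\tau_k=10\cdot4^k-8$, and we set $\tau_0=2$. At time $\tau_k$ the path is at a checkpoint with $\{\alpha,\beta\}=\{4^k,4^{k+1}\}$, where $r=0$. The path ends at a terminal checkpoint, where $r=420\cdot4^n$.

Take a rule satisfying (2.2). We build a schedule from successive copies of this path, rounding durations to integers. The $i$th copy is stretched by a factor $N_i$, chosen so that the earlier copies have total length $o(N_i)$ and step 1 ends at a stage $t_i$ with $h(t_i)\le Lt_i$. Since $\tau_n>2L$, and $N_i$ can be taken large, P1's play through stage $t_i$ does not depend on the sign of this copy or on anything later. We choose the sign $\sigma$ for which $w_1^\sigma$ gives the smaller value to her cumulative expected move at stage $t_i$.

Divide times and cumulative moves by $N_i$. Pass to a subsequence along which the sign is constant and the cumulative moves converge at the finitely many endpoints of the phases. The limit $X$ satisfies, at these endpoints,
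$$X_0(t)\ge r(Q(t))-\eta t,\qquad X_1(t),X_2(t)\ge-\eta t.\tag{5.13}$$
Its increment over a phase of action $b$ and length $\ell$ lies in $\ell P_b$. Define P1's wealth by $\Omega_k=w_1^\sigma\cdot X(\tau_k)$ for even $k$, and $\Omega_k=w_3^\sigma\cdot X(\tau_k)$ for odd $k$.

*The initial wealth.* The vector $(3,6,12)$ is nonpositive on $P_o$. Since $X_2(1)\ge-\eta$, we get $(3,6,\frac32)\cdot X(1)\le10.5\eta$. The vector $(3,6,\frac32)$ is at most 360 on $P_e$. Since $X_0(2)\ge-2\eta$, we get $(1,6,\frac32)\cdot X(2)\le360+15\eta$. This last vector is the average of $w_1^+$ and $w_1^-$. Our choice of sign therefore gives
$$\Omega_0\le360+15\eta.\tag{5.14}$$

*One round.* Suppose that round $k$ uses actions $b$ and $b+1$. At its midpoint, replacing $w_b^\sigma$ by $w_{b+1}^\sigma$ lowers the price of one stock by at most $7.5$. By (5.13) and the first identity in (5.12),
$$w_{b+1}^\sigma\cdot X(\tau_k)\le\Omega_{k-1}+7.5\,\eta\tau_k.$$
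The second identity, together with $X_0(\tau_k)\ge-\eta\tau_k$, gives $\Omega_k\le4\Omega_{k-1}+33\eta\tau_k$. Hence
$$4^{-k}\Omega_k\le4^{-(k-1)}\Omega_{k-1}+330\eta.\tag{5.15}$$

*The final test.* The quantity $w_3^\sigma\cdot X$ cannot increase in step 3. The path ends before time $11\cdot4^n$, and the entries of $w_3^\sigma$ sum to at most 10. Applying (5.13) at the end of the path gives
$$4^{-n}\Omega_n\ge420-110\eta.\tag{5.16}$$

From (5.14)–(5.16) we obtain $60\le(330n+125)\eta$, so $\eta\ge1/(8n)$. Since $n\le\frac12\log_2(16L)$, the result follows. ■

### 5.4 The reward-in-hindsight

The target (5.4) was designed for the proof. By adding constraints, we can transfer the result to ordinary regret.

**Corollary 10** *There is a strictly feasible finite game in which $r^*$ is $h$-attainable if and only if $h(t)/t\to\infty$. For $h(t)=\lceil L t\rceil$ with $L\ge2$, the infimum of the numbers $\eta$ such that $r^*-\eta$ is $h$-attainable is $\Theta(1/\log L)$.*

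**Proof** Start from the game of Theorem 8. The function $D$ is a minimum of finitely many convex piecewise linear functions $D_i$, the distances to the individual cones of checkpoints. Since
$$\min_iD_i=\sum_iD_i-\max_i\sum_{j\ne i}D_j,$$
we can write $r=\phi-\psi$, where $\phi$ and $\psi$ are minima of finitely many linear forms. Let $J>0$ bound $|R|$ and the absolute values of the coefficients of these forms.

In the new game, P1 also chooses $y,z\in[-4J,4J]$, the endpoints being pure choices. Her new reward is $y+z$. We keep the two old constraints and add the following ones, to be met on average:

- $y\le\ell(q)$ for each form $\ell$ defining $\phi$;
- $z\le\ell(q)$ for each form $\ell$ defining $\psi$;
- $y-z\le R(p,q)$.

The choice $(y,z)=(-4J,-2J)$ shows that the game remains strictly feasible.

By Lemma 3 with $n=1$, every $q$ has a feasible response in the old game with $R(p,q)\ge r(q)$. So $(y,z)=(\phi(q),\psi(q))$ is feasible, and the new reward-in-hindsight is $\phi+\psi$. A prophet attains it by following Theorem 8(i) and keeping the cumulative values of $y$ and $z$ equal to $\phi(Q(t))$ and $\psi(Q(t))$. Theorem 7 now gives both positive claims.

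Conversely, suppose that $\phi+\psi-\eta$ is $h$-attainable. Up to $o(1)$, the averages of $y$ and $z$ satisfy
$$\bar y_t+\bar z_t\ge\phi(\bar q_t)+\psi(\bar q_t)-\eta,\qquad\bar z_t\le\psi(\bar q_t).$$
Thus $\bar y_t-\bar z_t\ge r(\bar q_t)-\eta-o(1)$. By the last added constraint, the same rule attains $r$ within $\eta$ in the old game. Theorem 8(ii) gives both negative claims. ■

## 6. Conclusions

With one constraint, ignorance of Nature's schedule costs P1 no attainable target. With two it can, and she may need superlinear lookahead to remove the cost.

Several questions remain. First, for Lipschitz targets we showed that lookahead $(1+\gamma)t$ is worth at most $O(\sqrt\gamma)$, and we do not know whether this exponent is optimal. Second, Corollary 10 uses more than two constraints, and we do not know whether foresight can affect the attainability of $r^*$ itself when $d=2$. Third, our lower bound relies on stocks that grow at exactly the rate of elapsed time. It would be interesting to identify the games in which the loss instead decays as a power of $L$.
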